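# How Far from Bayes Is the Condensed Filter Tree? A Tight Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The condensed filter tree (CFT) is a cost-sensitive multi-label algorithm that trains an exponentially large filter tree along a few paths per example: first the path of the true label vector, then the paths that the tree itself predicts. The full filter tree is Bayes-optimal whenever its binary classifiers are. We ask how much is lost by condensing it, and whether the predicted paths recover the loss. With $K$ labels and optimal binary classifiers, the worst-case ratio of the cost of CFT to the Bayes cost is $\Theta((K\log K)^{1/3})$. This holds for the Hamming, F1 and Accuracy losses, for all their mixtures, and for every number of training passes. The upper bound extends to imperfect classifiers by adding twice their total regret. In the lower bound, the Bayes cost tends to $0$ while the cost of CFT tends to $1$. A ratio of $\Omega(K^{1/3})$ persists for the Hamming loss with linear classifiers, and the ratio for the Rank loss is $\Theta(K)$.

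## 1. Introduction

In cost-sensitive multi-label classification, the learner is told the criterion on which its predicted label vectors will be judged. Li & Lin (2014) proposed CFT as a single algorithm for all such criteria. It places the $2^K$ label vectors at the leaves of the filter tree of Beygelzimer et al. (2009), a knockout tournament whose matches are decided by binary classifiers.

Training every match on every example is infeasible. Li & Lin show that the regret of the tree is controlled by the $K$ nodes on the *ideal path*, which leads to the Bayes prediction. That path is unknown. CFT therefore starts from the path of the observed label vector, and adds the predicted path after each pass.

When the labels are noisy, this substitution changes the matches. An example reaches a node on its own path only because its labels begin with that node's prefix. The node thus learns which candidate is better *given the prefix*, whereas the ideal-path bound needs the candidate that is better overall. Predicted paths reduce this bias where they pass. It is not clear whether they reach the nodes that matter, nor how the bias accumulates over $K$ layers.

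We settle both questions in the worst case. The accumulated bias is governed by the variation of a martingale, namely the conditional distribution of the labels as they are revealed in order. Bounding this variation gives what is, to our knowledge, the first guarantee for CFT in terms of the binary problems on which it is actually trained. A martingale that varies on every path gives a matching lower bound, which no number of passes improves. Together with two simpler cases, these results determine the order of the worst-case ratio for every criterion evaluated by Li & Lin, and for the $0/1$ loss.

## 2. Problem Setup

We identify a vector $\mathbf y\in\{0,1\}^K$, $K\ge2$, with its set of relevant labels. Let $d(\mathbf y,\mathbf a)$ count the labels on which $\mathbf y$ and $\mathbf a$ differ. The Hamming, F1 and Accuracy (Jaccard) losses are
$$\frac{d(\mathbf y,\mathbf a)}{K},\qquad \frac{d(\mathbf y,\mathbf a)}{|\mathbf y|+|\mathbf a|},\qquad \frac{d(\mathbf y,\mathbf a)}{|\mathbf y\cup\mathbf a|},$$
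with $0/0=0$. The last two are one minus the usual scores.

A *standard cost* $C$ is any convex combination of the three. The composite score of Li & Lin equals $1-6C$ for one such $C$. Every standard cost is symmetric and satisfies $d/(2K)\le C\le1$.

We fix an instance $\mathbf x$ and write $P$ for the distribution of $\mathbf y$ given $\mathbf x$. For any distribution $\mu$, let $C(\mu,\mathbf a)=E_{\mathbf y\sim\mu}C(\mathbf y,\mathbf a)$. Let $\mathbf y^*$ minimize $C(P,\cdot)$, and let $C^*=C(P,\mathbf y^*)$ be the Bayes cost. Our upper bounds are linear in these quantities, so they can be averaged over $\mathbf x$. Our lower bounds need only one $\mathbf x$.

Several earlier results are related. Beygelzimer et al. (2009) prove that the full filter tree is consistent for every cost, and that the true path suffices for the $0/1$ loss. Dembczynski et al. (2012) study the worst-case regret of greedy classifier chains. Waegeman et al. (2014) study the F1 regret caused by optimizing a different criterion. In contrast to both settings, CFT uses the correct criterion in every match.

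In learning to search, Chang et al. (2015) show that training only along reference trajectories is inconsistent. Their examples are repaired by training along the learner's trajectories. Ours survive the addition of those trajectories.

The closest quantitative results concern voting in metric spaces. Anagnostides et al. (2021) show that a majority knockout tournament of depth $h$ has distortion $2h+1$, and that this is tight. Chen et al. (2026) obtain the upper bound $2h+1$ for a tree in which each group of voters chooses among the winners of its subgroups. These rules are ordinal and do not include CFT. Their bounds are linear in the depth, whereas we obtain a cube root.

Our main tool adapts the entropy method of Neyman (2012). He bounds the expected $\ell_1$ variation of a $k$-step martingale of probabilities by $\sqrt{2kH}$, where $H$ is the initial entropy.

The worst-case ratios for CFT with optimal binary classifiers are listed below. Each holds for every number of passes.

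| Criterion | Worst-case cost / Bayes cost |
|---|---|
| $0/1$ loss | $1$ (as in Beygelzimer et al., 2009) |
| Hamming, F1, Accuracy, composite | $\Theta((K\log K)^{1/3})$ |
| Rank loss | $\Theta(K)$ |

## 3. Tree Model of CFT

**Nodes and Winners.** Under the proper ordering of Li & Lin, a node $\mathbf t$ is a prefix of a label vector, with children $\mathbf t_0$ and $\mathbf t_1$. We write $\mathbf y\in\mathbf t$ if $\mathbf y$ begins with $\mathbf t$, and $P(\mathbf t)$ for the probability of this event. The classifier $h_k(\mathbf x,\mathbf t)$ chooses a child of each node on layer $k$. The leaf reached from $\mathbf t$ is its *winner* $\hat{\mathbf t}$. The winner of the root is the prediction $\hat{\mathbf y}$.

**Training Objective.** CFT makes $M$ passes, each of which trains $h_K,\dots,h_1$ in that order. At every node on a stored path, an example prefers the child with the cheaper winner, with weight $|C(\mathbf y,\hat{\mathbf t}_0)-C(\mathbf y,\hat{\mathbf t}_1)|$. We study the population version of this algorithm and count repeated paths with multiplicity.

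Let $n_{\mathbf t}$ be the number of previously predicted paths through $\mathbf t$. Up to a term that does not depend on $i$, the weighted error of choosing child $i$ is $G_{\mathbf t}(\hat{\mathbf t}_i)$, where
$$G_{\mathbf t}(\mathbf a)=\sum_{\mathbf y\in\mathbf t}P(\mathbf y)\,C(\mathbf y,\mathbf a)+n_{\mathbf t}\,C(P,\mathbf a).\tag{1}$$
The training regret of the node is $r_{\mathbf t}=G_{\mathbf t}(\hat{\mathbf t})-\min_iG_{\mathbf t}(\hat{\mathbf t}_i)$. Let $R=\sum_{\mathbf t}r_{\mathbf t}$ in the last pass. Then $E_{\mathbf x}R$ is the sum of the unnormalized weighted regrets of the $K$ classifiers.

A run is *exact* if every $r_{\mathbf t}$ is zero in every pass. The *worst-case ratio* is the supremum of $C(P,\hat{\mathbf y})/C^*$ over exact runs and distributions with $C^*>0$.

**A Two-Label Example.** Take the Hamming loss with $P(00)=0.25$, $P(01)=0.30$ and $P(10)=0.45$. The Bayes prediction is $00$. Node $0$ sees only the first two vectors and chooses $01$, which loses to $10$ at the root. The predicted path avoids node $0$, so every later pass also returns $10$. Thus CFT is inconsistent even for the Hamming loss. This does not contradict the ideal-path bound, which measures the regret of node $0$ under all of $P$.

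## 4. Price of Condensing the Tree

**Upper Bound.** We first limit how far such mistakes can accumulate.

**Theorem 1.** *Let $\Lambda=K\ln(4eK^2)$. For every standard cost, every $P$, every $M\ge1$ and arbitrary binary classifiers,*
$$C(P,\hat{\mathbf y})\le\big(40+24\Lambda^{1/3}\big)\,C^*+2R.$$

The proof is in Appendix A, and the exponent can be understood as follows. When a winner moves up one layer, the distribution that judges it changes, and its cost can grow by the size of that change. A label vector differs from $\mathbf y^*$ in $O(KC^*)$ places on average, so effectively only that many layers contribute. An entropy argument then suggests a ratio of $\sqrt{KC^*\log K}$. The ratio is also at most $1/C^*$, and the two bounds meet at $C^*=(K\log K)^{-1/3}$. A stopping rule makes this reasoning valid when the noise is unevenly spread over the tree.

**Lower Bound.** At that noise level, CFT can fail almost completely.

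**Theorem 2.** *For all sufficiently large $K$ and every standard cost, there is a distribution $P$ with*
$$C^*=O\big((K\log K)^{-1/3}\big)$$
*such that every exact run of CFT, with any number of passes and any tie-breaking, satisfies*
$$C(P,\hat{\mathbf y})\ge1-2K^{-1/7}.$$

For the Hamming loss, the Bayes rule gets almost every label right while CFT gets almost every label wrong. For the F1 and Accuracy scores, the Bayes rule approaches $1$ while CFT approaches $0$.

The proof is in Appendix B. Because each match keeps the better candidate, large *expected* variation is not enough. Both candidates must deteriorate at every match, so the martingale must vary on *every* path. We obtain this from a planar martingale whose steps are perpendicular to its position, a device familiar from balancing games (Spencer, 1977). Running $\Theta(\log K)$ copies in succession, as in the lower bound of Neyman (2012), supplies the logarithm.

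**Corollary 3.** *For every standard cost and every $M$, the worst-case ratio of CFT is $\Theta((K\log K)^{1/3})$, with absolute constants. Its worst-case regret tends to $1$ as $K\to\infty$.*

## 5. Comparison with Other Settings

### 5.1. Linear versus Unrestricted Classifiers

In practice, all nodes of a layer share one linear classifier. One may hope that this sharing rules out bad trees. It does not.

**Theorem 4.** *Take the Hamming loss, and let each $h_k$ minimize its weighted error over the linear threshold functions of $\mathbf t$. For all sufficiently large $K$, there is a distribution with $C^*=O(K^{-1/3})$ on which CFT has cost $1/2-o(1)$ after every pass.*

The Bayes rule here is constant, so the model can represent it. The proof is in Appendix C.

### 5.2. Comparison with the 0/1 Loss and the Rank Loss

For the $0/1$ loss, (1) prefers the more probable of the two winners, whatever $n_{\mathbf t}$ is. An exact run therefore returns a mode of $P$. The Rank loss behaves very differently. It can be written as
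$$C(\mathbf y,\mathbf a)=\tfrac12\big((K-|\mathbf y|)\,|\mathbf y\setminus\mathbf a|+|\mathbf y|\,|\mathbf a\setminus\mathbf y|\big).$$

**Theorem 5.** *For the Rank loss, every $K\ge5$ and every $M$, the worst-case ratio lies between $K/2$ and $2(K-1)$.*

The proof is in Appendix D.

### 5.3. Predicted Paths versus Sampled Paths

The loss comes from which paths are added, rather than from how few they are.

**Proposition 6.** *Suppose that the stored paths include a vector $\mathbf z$ chosen independently of the example's labels given $\mathbf x$, and counted in $n_{\mathbf t}$. For every standard cost,*
$$C(P,\hat{\mathbf y})\le2C(P,\mathbf z)+12C^*+2R.$$
*If $\mathbf z$ is an independent draw from $P$, an exact run has expected cost at most $22C^*$.*

The proof is at the end of Appendix A. One path sampled from an exact probabilistic classifier chain (Dembczynski et al., 2010) thus gives a constant ratio, which no number of predicted paths can guarantee.

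## 6. Conclusion

We determined the price of condensing the filter tree. It is a factor of order $(K\log K)^{1/3}$ for the Hamming, F1 and Accuracy losses and their mixtures, and of order $K$ for the Rank loss. Additional passes do not change these orders.

The lower bounds are worst-case statements. They use a fixed label order and some very rare label vectors, and they do not conflict with the good empirical performance of CFT. We leave open the ratio under a random label order, and the effect of replacing the weighted error by the hinge loss.

## A. Proof of Theorem 1

Write $m=C^*$ and $\psi(p)=p\ln(eK/p)$, with $\psi(0)=0$. The function $\psi$ is concave and increasing on $[0,K]$, and $\psi(2p)\le2\psi(p)$. Entropy is denoted by $H$.

**Hashing the Cost.** The first lemma uses the min-hash of Broder (1997). Taking a random number of hashes to realize a power series is an idea from Chierichetti & Kumar (2012).

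**Lemma 7.** *For every standard cost there is a random pair of functions $(f,\varphi)$, with $\varphi$ taking values in $[0,1]$, such that:*

*(a) $C(\mathbf y,\mathbf a)=E\,\varphi(f(\mathbf y),\mathbf a)$ for all $\mathbf y,\mathbf a$;*

*(b) $\Pr[f(\mathbf y)\ne f(\mathbf a)]\le4C(\mathbf y,\mathbf a)$ for all $\mathbf y,\mathbf a$;*

*(c) $E_fH(f(\mathbf y))\le4\psi(C(P,\mathbf a))$ for $\mathbf y\sim P$ and every fixed $\mathbf a$.*

*Proof.* By Fano's inequality, a variable with at most $K+1$ values that differs from a given value with probability $p$ has entropy at most $\psi(p)$.

For the Hamming loss, let $f$ read a uniformly random label. For the Accuracy loss $J$, let $f$ return the first relevant label in a uniformly random order, or a special symbol if there is none. In both cases $C(\mathbf y,\mathbf a)=\Pr[f(\mathbf y)\neq f(\mathbf a)]$. This gives (a) and (b), and Jensen's inequality gives (c).

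The F1 loss equals $J/(2-J)=\sum_{j\ge1}2^{-j}J^j$, which is at least $J/2$. With probability $2^{-j}$, let $f$ be a tuple of $j$ independent min-hashes, and let $\varphi$ indicate that all $j$ differ from those of $\mathbf a$. This gives (a). The mean of $j$ is $2$, so the probability in (b) is at most $2J\le4C$. Likewise, the entropy in (c) is at most $2\psi(J(P,\mathbf a))\le4\psi(C(P,\mathbf a))$.

For a convex combination, mix the three constructions and use the concavity of $\psi$. ∎

Let $\mu^f$ be the distribution of $f(\mathbf y)$ under $\mu$. Define
$$\Delta(\mu,\nu)=E_f\,\mathrm{TV}(\mu^f,\nu^f),\qquad \mathcal K(\mu,\nu)=E_f\,\mathrm{KL}(\mu^f\|\nu^f).$$
By (a), $|C(\mu,\mathbf a)-C(\nu,\mathbf a)|\le\Delta(\mu,\nu)$ for every $\mathbf a$. We also have
$$\Delta(\mu,\nu)\le4\sum_{\mathbf y}C(\mathbf y,\mathbf y^*)\,|\mu(\mathbf y)-\nu(\mathbf y)|,\tag{2}$$
$$\Delta(\mu,\nu)^2\le8\big(C(\mu,\mathbf y^*)+C(\nu,\mathbf y^*)\big)\,\mathcal K(\mu,\nu).\tag{3}$$

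Both start from $\mathrm{TV}(\mu^f,\nu^f)\le\sum_{i\ne f(\mathbf y^*)}|\mu^f(i)-\nu^f(i)|$. Inequality (2) then follows from (b). For (3), factor each difference as $(\sqrt{\mu^f(i)}-\sqrt{\nu^f(i)})(\sqrt{\mu^f(i)}+\sqrt{\nu^f(i)})$. Cauchy–Schwarz and the standard inequality $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\mathrm{KL}(p\|q)$ give
$$\mathrm{TV}(\mu^f,\nu^f)^2\le2\,\mathrm{KL}(\mu^f\|\nu^f)\sum_{i\ne f(\mathbf y^*)}\big(\mu^f(i)+\nu^f(i)\big).$$
Now apply Cauchy–Schwarz over $f$, and then (b).

**One Match.** Set $n_{\mathbf t}=0$ at leaves. Whenever $P(\mathbf t)+n_{\mathbf t}>0$, define
$$\omega_{\mathbf t}(\mathbf y)=\frac{[\![\mathbf y\in\mathbf t]\!]+n_{\mathbf t}}{1+n_{\mathbf t}},\qquad Z_{\mathbf t}=E_P\,\omega_{\mathbf t},\qquad \nu_{\mathbf t}=\frac{P\,\omega_{\mathbf t}}{Z_{\mathbf t}}.$$
Let $c_{\mathbf t}=C(\nu_{\mathbf t},\hat{\mathbf t})$ and $m_{\mathbf t}=C(\nu_{\mathbf t},\mathbf y^*)$.

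The weights $\omega_{\mathbf t}(\mathbf y)$ never decrease on the way to the root, where they equal $1$. If $n_{\mathbf t}=0$, then $\nu_{\mathbf t}$ is $P$ conditioned on $\mathbf t$. If $n_{\mathbf t}\ge1$, then $Z_{\mathbf t}\ge1/2$ and $\nu_{\mathbf t}\le2P$.

Since $G_{\mathbf t}=(P(\mathbf t)+n_{\mathbf t})\,C(\nu_{\mathbf t},\cdot)$, each child $\mathbf u$ of $\mathbf t$ for which $\nu_{\mathbf u}$ is defined satisfies
$$c_{\mathbf t}\le c_{\mathbf u}+\Delta(\nu_{\mathbf u},\nu_{\mathbf t})+\frac{r_{\mathbf t}}{P(\mathbf t)+n_{\mathbf t}}.\tag{4}$$

**Lemma 8.** *If $Z_{\mathbf t}\ge1/2$, then $C(P,\hat{\mathbf y})\le c_{\mathbf t}+12m+2\sum_{\mathbf v}r_{\mathbf v}$, where $\mathbf v$ ranges over the strict ancestors of $\mathbf t$.*

*Proof.* For a child $\mathbf u$ and its parent $\mathbf v$ on the path from $\mathbf t$ to the root,
$$\Big|\frac{\omega_{\mathbf v}}{Z_{\mathbf v}}-\frac{\omega_{\mathbf u}}{Z_{\mathbf u}}\Big|\le2(\omega_{\mathbf v}-\omega_{\mathbf u})+\Big(\frac1{Z_{\mathbf u}}-\frac1{Z_{\mathbf v}}\Big).$$
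For each $\mathbf y$, the right side sums to at most $3$ along the path. Sum (4) along the path, using (2) and $P(\mathbf v)+n_{\mathbf v}\ge1/2$. ∎

If $P(\mathbf y^*)\ge1/2$, Lemma 8 at the leaf $\mathbf y^*$ proves the theorem. Otherwise $2Km\ge E\,d(\mathbf y,\mathbf y^*)\ge1/2$. We may therefore assume
$$K\ln(eK/m)\le\Lambda.\tag{5}$$

**Nodes on Predicted Paths.** Split $R=R_0+R_1$, where $R_0$ collects the nodes with $n_{\mathbf t}=0$. Let $\mathcal S$ consist of the highest nodes or leaves with $n_{\mathbf u}=0$ and $P(\mathbf u)>0$. Their subtrees partition the support of $P$.

If $\mathbf u\in\mathcal S$ has parent $\mathbf t$, then (2) and (4) give $c_{\mathbf t}\le c_{\mathbf u}+4(m_{\mathbf u}+2m)+r_{\mathbf t}$. Apply Lemma 8 at $\mathbf t$ and average with weights $P(\mathbf u)$. This yields
$$C(P,\hat{\mathbf y})\le\sum_{\mathbf u\in\mathcal S}P(\mathbf u)c_{\mathbf u}+24m+2R_1.\tag{6}$$
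If $\mathcal S$ consists of the root, (6) is immediate.

**Nodes off Predicted Paths.** Put $\tau=\Lambda^{-1/3}$, and call a node or leaf $\mathbf v$ *noisy* if $m_{\mathbf v}>\tau$. Descend from $\mathcal S$ through nodes of positive probability, stopping at the first noisy node or at a leaf. Let $\mathcal E$ be the set of stopping points, and let $\mathcal I$ be the set of nodes passed before stopping.

For $\mathbf v\in\mathcal I$, let $\mathbf v'$ be the child whose last bit disagrees with $\mathbf y^*$. Terms involving children of probability zero are omitted below. The children $\mathbf u$ of $\mathbf v$ satisfy $\sum_{\mathbf u}P(\mathbf u)(\nu_{\mathbf u}-\nu_{\mathbf v})=0$, so $P(\mathbf u)\Delta(\nu_{\mathbf u},\nu_{\mathbf v})$ is the same for both. Multiplying (4) by $P(\mathbf u)$ and summing gives
$$\sum_{\mathbf u\in\mathcal S}P(\mathbf u)c_{\mathbf u}\le\sum_{\mathbf e\in\mathcal E}P(\mathbf e)c_{\mathbf e}+2\sum_{\mathbf v\in\mathcal I}P(\mathbf v')\Delta(\nu_{\mathbf v'},\nu_{\mathbf v})+R_0.\tag{7}$$

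At a leaf, $c_{\mathbf e}=0$. At a noisy node, $c_{\mathbf e}\le1\le m_{\mathbf e}/\tau$. Since $\sum_{\mathcal E}P(\mathbf e)m_{\mathbf e}=m$, the first sum on the right of (7) is at most $m/\tau$.

If $\mathbf v'$ is noisy, then $\mathbf v'\in\mathcal E$, and (2) gives $\Delta(\nu_{\mathbf v'},\nu_{\mathbf v})\le4(m_{\mathbf v'}+m_{\mathbf v})\le8m_{\mathbf v'}$. These terms contribute at most $8m$ to the second sum.

For the remaining terms, (3) gives $\Delta\le4\sqrt{\tau\mathcal K}$. Moreover,
$$\sum_{\mathbf v\in\mathcal I}P(\mathbf v')\le E\,d(\mathbf y,\mathbf y^*)\le2Km,\qquad \sum_{\mathbf v\in\mathcal I}P(\mathbf v')\,\mathcal K(\nu_{\mathbf v'},\nu_{\mathbf v})\le4\psi(m).$$
To see the second inequality, fix $f$ and sum over the children $\mathbf u$ of $\mathbf v$:
$$\sum_{\mathbf u}P(\mathbf u)\,\mathrm{KL}(\nu^f_{\mathbf u}\|\nu^f_{\mathbf v})=P(\mathbf v)H(\nu^f_{\mathbf v})-\sum_{\mathbf u}P(\mathbf u)H(\nu^f_{\mathbf u}).$$
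Over $\mathcal I$ this telescopes to at most $\sum_{\mathcal S}P(\mathbf u)H(\nu^f_{\mathbf u})\le H(P^f)$, and Lemma 7(c) applies.

By Cauchy–Schwarz and (5), the remaining terms contribute at most
$$4\sqrt{\tau\cdot2Km\cdot4\psi(m)}\le8\sqrt2\,m\sqrt{\tau\Lambda}.$$
Hence the right side of (7) is at most $\big(16+(1+16\sqrt2)\Lambda^{1/3}\big)m+R_0$. Substituting into (6) proves Theorem 1. ∎

*Proof of Proposition 6.* The parent $\mathbf t$ of the leaf $\mathbf z$ has $n_{\mathbf t}\ge1$, so $c_{\mathbf t}\le2C(P,\mathbf z)+r_{\mathbf t}$. Lemma 8 gives the first claim. Symmetry and Lemma 7(a,b) give $C(\mathbf y,\mathbf z)\le C(\mathbf y,\mathbf y^*)+4C(\mathbf z,\mathbf y^*)$. Thus $E_{\mathbf z\sim P}\,C(P,\mathbf z)\le5m$, and the second claim follows. ∎

## B. Proof of Theorem 2

Throughout, $K$ is sufficiently large. Set
$$\ell=\lfloor\tfrac16\log_3K\rfloor,\qquad N=\lceil(24K/\ell^2)^{2/3}\rceil,\qquad s=\ell N.$$
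Then $s/K=\Theta((K\log K)^{-1/3})$ and $s^2\ge24K\sqrt N$.

**The Labels.** Arrange the labels in the following blocks, in this order.

| Block | Contents |
|---|---|
| Address | $e_0,\xi_1,e_1,\dots,\xi_s,e_s$ |
| Balance | $s$ labels |
| $U$ | $3^{\ell-1}$ cells of $s$ labels, indexed by $\{0,1,2\}^{\ell-1}$ |
| $V$ | three cells of $s$ labels |
| $W$ | three cells of $30s$ labels |
| $A$ | the remaining $K-O(K^{5/6})$ labels |

**The Main Distribution.** Under $P_0$, all $e_k$ are $0$ and the *coins* $\xi_k$ are independent fair bits. The balance block holds their complements, and all labels in $A$ are $1$.

Divide the coins into $\ell$ consecutive phases of length $N$. For phase $j$, define the complex number
$$z_j=\frac12\prod_{k\text{ in phase }j}\Big(1+\frac{\mathrm i\,(2\xi_k-1)}{\sqrt N}\Big),\qquad |z_j|\le\frac{\sqrt e}{2}<1.$$
Given the coins, draw independent digits $D_0,\dots,D_\ell\in\{0,1,2\}$. The digit $D_0$ is uniform, and for $j\ge1$,
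$$\Pr[D_j=q]=\tfrac13\big(1+\mathrm{Re}(z_je^{-2\pi\mathrm iq/3})\big).$$
Switch on cell $(D_1,\dots,D_{\ell-1})$ of $U$, cell $D_\ell$ of $V$ and cell $D_0$ of $W$. All other cells are off. Every vector in the support then has exactly $|A|+33s$ relevant labels.

Let $\kappa\in[1/2,1]$ be one minus half the weight of the F1 loss in $C$. With $T=|\mathbf y|+|\mathbf a|$ and overlap $I=|\mathbf y\cap\mathbf a|$, the three losses are $(T-2I)/K$, $1-2I/T$ and $1-I/(T-I)$. These formulas give the following facts for $\mathbf y$ in the support.

1. $C(\mathbf y,\mathbf a)\ge\kappa\,d(\mathbf y,\mathbf a)/K$. If $A\subseteq\mathbf a$, then also $C(\mathbf y,\mathbf a)\le\kappa\,d(\mathbf y,\mathbf a)/|A|$.
2. For fixed $\mathbf a$, the cost is a decreasing function of $I$ alone. Attained overlaps that differ by $s$ give costs that differ by at least $s/K$.
3. Switching off one label of $A$ in $\mathbf a$ strictly increases the cost, by at most $4/K$.
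4. If $\mathbf a$ contains at most one label of $A$, then $C(\mathbf y,\mathbf a)\ge1-O(K^{-1/6})$.

In particular, predicting the set $A$ costs $O(s/K)$.

**The Candidates.** Put $L_0=1-K^{-1/7}$ and $L_s=39\kappa s/K$, and define $L_k$ by linear interpolation. Thus $0<L_{k-1}-L_k\le1/s$.

For $\sigma\in\{0,1\}^k$ with $0\le k\le s$, let $[\sigma]=(0,\sigma_1,\dots,0,\sigma_k)$. This node decides $e_k$, and $[\emptyset]$ is the root. Let $P_\sigma$ be $P_0$ conditioned on it. We construct a vector $\mathbf a_\sigma$ that begins with $[\sigma]$ followed by $e_k=1$. It is zero on the rest of the address, on the balance block and on $W$.

For $k=0$, it is also zero on $U$ and $V$. For $k\ge1$, let $j$ be the phase of coin $k$, and let $\sigma'$ be $\sigma$ with its last bit flipped. The unrevealed factors of $z_j$ are independent with mean $1$, and the revealed factors have modulus at least $1$. The means of $z_j$ under $P_\sigma$ and $P_{\sigma'}$ therefore differ by at least $1/\sqrt N$ in modulus. Every direction in the plane is within $60^\circ$ of a cube root of unity, so some $q$ satisfies
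$$P_\sigma[D_j=q]-P_{\sigma'}[D_j=q]\ge\frac1{6\sqrt N}.\tag{8}$$
Within $U$ and $V$, let $\mathbf a_\sigma$ contain exactly the cells that indicate $D_j=q$. These are cells of $U$ if $j<\ell$, and one cell of $V$ if $j=\ell$.

Finally, on $A$ let $\mathbf a_\sigma$ consist of $p$ zeros followed by ones, with $p$ chosen so that
$$L_k-4/K\le C(P_\sigma,\mathbf a_\sigma)\le L_k.\tag{9}$$
By Fact 4, the cost at $p=|A|$ exceeds $L_0$. By Fact 3, a suitable $p$ therefore exists if the cost at $p=0$ is at most $L_k$. There are two cases.

- If $k>s-N$, then $j=\ell$, and the distance to any vector in the support is at most $(3s+1)+s+2s+30s\le37s$. The cost is at most $37\kappa s/|A|<L_s\le L_k$.
- If $k\le s-N$, the cost is $O(K^{-1/6})$ by Fact 1, while $L_k\ge1/(2\ell)$.

**Lemma 9.** *Let $\sigma$ have length $k\ge1$, and let $\pi$ be $\sigma$ without its last bit. Then $C(P_\pi,\mathbf a_\sigma)>L_{k-1}$.*

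*Proof.* Under $P_\sigma$, the overlap with $\mathbf a_\sigma$ equals $I_0+s[\![D_j=q]\!]$ for a constant $I_0$. Under $P_{\sigma'}$ it is at most the same expression. Fact 2 and (8) give
$$C(P_{\sigma'},\mathbf a_\sigma)\ge C(P_\sigma,\mathbf a_\sigma)+\frac{s}{6K\sqrt N}\ge C(P_\sigma,\mathbf a_\sigma)+\frac4s.$$
Since $P_\pi=(P_\sigma+P_{\sigma'})/2$, (9) yields
$$C(P_\pi,\mathbf a_\sigma)\ge L_k-\frac4K+\frac2s>L_k+\frac1s\ge L_{k-1}.\qquad∎$$

**Planting the Candidates.** Let $\mathrm{pad}(\mathbf t)$ be $\mathbf t$ followed by zeros. Call a maximal subtree of $P_0$-probability zero *empty*. Each $\mathbf a_\sigma$ lies in its own empty subtree. Obtain $P$ by adding the following masses to $P_0$ and normalizing:

- mass $\eta$ at each $\mathbf a_\sigma$;
- mass $\eta$ at $\mathrm{pad}(\mathbf t)$, for the root $\mathbf t$ of every other empty subtree;
- mass $\eta^2$ at $\mathrm{pad}(\mathbf t)$, for every $\mathbf t$ obtained by flipping the last bit of a prefix of $\mathbf a_\emptyset$ of length at least two.

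The argument below uses finitely many strict comparisons, none of which involves $M$. We fix $\eta>0$ small enough that lower-order masses reverse none of them.

**The First Pass.** If a subtree carries mass on just one vector, that vector wins the subtree, because it alone has cost zero. Likewise $\mathbf a_\emptyset$ wins its empty subtree, since $\eta$ dominates $\eta^2$. So every empty subtree is won by its planted vector of mass $\eta$.

Next, every node of positive $P_0$-probability after the address is won by a vector in the support of $P_0$. We show this by induction from the leaves. At a node deciding a label of $A$, the conditional distribution under $P_0$ is a point mass, and that vector wins. At an earlier node, a support vector costs $O(s/K)$ by Fact 1, while a padded vector costs $1-o(1)$ by Fact 4.

We now show that $\mathbf a_\sigma$ wins $[\sigma]$, by downward induction on the length of $\sigma$. At length $s$, its opponent is a support vector. With probability $2/3$, that opponent has the wrong cell of $W$ and so makes at least $60s$ mistakes. Its cost is at least $40\kappa s/K>L_s$, and it loses by (9).

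For $\pi$ of length $k-1$, the opponent of $\mathbf a_\pi$ is $\mathbf a_{\pi0}$ or $\mathbf a_{\pi1}$. Both cost more than $L_{k-1}$ under $P_\pi$ by Lemma 9, so $\mathbf a_\pi$ wins by (9). The first pass therefore returns $\mathbf a_\emptyset$.

**Later Passes.** Suppose that all earlier passes returned $\mathbf a_\emptyset$. The objectives off its path are unchanged, so the conclusions above still hold there. At the root, (1) is a multiple of $C(P,\cdot)$, and the opponent again has $P_0$-cost greater than $L_0$.

At any other node on the path, the opponent is a padded vector. If it leaves $\mathbf a_\emptyset$ within the final run of ones, it is worse under $P_0$ by Fact 3. Otherwise it contains at most one label of $A$, and it is worse by Fact 4. Hence $C(P,\cdot)$ strictly prefers $\mathbf a_\emptyset$. So does the first term of (1), as in the first pass. The same decision is therefore made for every value of $n_{\mathbf t}$.

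By induction, every pass returns $\mathbf a_\emptyset$. For small $\eta$, (9) gives $C(P,\mathbf a_\emptyset)\ge1-2K^{-1/7}$, while $C^*=O(s/K)$. ∎

## C. Proof of Theorem 4

Let $\lambda=\lfloor K^{1/3}\rfloor$ and $s=\lfloor(K-3)/(\lambda+1)\rfloor$. Under $P_0$ the labels are, in order:

- a gate $g=0$;
- coins $\xi_1,\dots,\xi_s$, forming a Markov chain that repeats the previous value with probability $2/3$, started from a fictitious $\xi_0=1$;
- a counter, holding $\lambda$ copies of $[\![S\ge j]\!]$ for each $j=1,\dots,s$, where $S=\sum_{k=1}^s\xi_k$;
- a tail of at least two zeros, filling the remaining positions.

The correlations of the chain decay geometrically, so $ES=s/2+O(1)$ and $\mathrm{Var}\,S=O(s)$. Predicting the counter at $\lfloor s/2\rfloor$ and zeros elsewhere costs $O((s+\lambda\sqrt s)/K)=O(K^{-1/3})$.

We claim that each coin node copies the previous coin. Once all coins are fixed, only one vector is possible, and it wins. Now suppose $r$ coins remain, of which $X$ turn out to be ones. By induction, the two candidates continue with all ones and with all zeros. They make $(\lambda+1)(r-X)$ and $(\lambda+1)X$ mistakes, respectively. The conditional mean of $X$ is above $r/2$ after a one and below $r/2$ after a zero, which proves the claim. The winner $\mathbf w$ of the subtree $g=0$ thus has all coin and counter labels on, and costs $1/2-o(1)$.

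Obtain $\mathbf z$ from $\mathbf w$ by setting $g=1$ and switching off the last $\lambda$ counter labels. The expected number of mistakes changes by $1-\lambda(1-2\Pr[S=s])<0$, and the cost remains $1/2-o(1)$.

For $k\ge2$, obtain $\mathbf z^{(k)}$ from $\mathbf z$ by flipping label $k$ and switching on all later tail labels. On the support of $P_0$, it makes at least one more mistake than $\mathbf z$. Add mass $\eta$ at $\mathbf z$ and mass $\eta^2$ at each $\mathbf z^{(k)}$, and normalize.

For small $\eta$, the vector $\mathbf z$ beats each $\mathbf z^{(k)}$ under both the first term of (1) and $C(P,\cdot)$, and it beats $\mathbf w$ at the root. Every exact pass therefore returns $\mathbf z$. Moreover, each node with training mass has a strictly best decision, regardless of the decisions at nodes without mass.

These decisions are realized by linear threshold functions:

- The root outputs $1$.
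- At a coin or counter position $k$, the rule for $g=0$ is a constant, a copy of the previous coin, or a threshold on $S$. Adding a large positive or negative multiple of $g$ makes it output $\mathbf z[k]$ when $g=1$.
- At a tail position $k$, the rule outputs $1$ exactly when $(k-1)g-\#\{i<k:\mathbf t[i]=\mathbf z[i]\}\ge1$.

By induction over passes and layers, every linear minimizer makes these decisions at all nodes with training mass. It therefore returns $\mathbf z$. ∎

## D. Proof of Theorem 5

For the upper bound, use the weights $\omega_{\mathbf t}$ of Appendix A and follow the path from $\mathbf y^*$ to the root. The quantity $\sum_{\mathbf y}P(\mathbf y)\omega_{\mathbf t}(\mathbf y)C(\mathbf y,\hat{\mathbf t})$ starts at zero and ends at $C(P,\hat{\mathbf y})$. In an exact run, moving from $\mathbf u$ to its parent $\mathbf t$ increases it by at most
$$\sum_{\mathbf y}P(\mathbf y)\big(\omega_{\mathbf t}(\mathbf y)-\omega_{\mathbf u}(\mathbf y)\big)\max_{\mathbf a}C(\mathbf y,\mathbf a).$$
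Summing gives $C(P,\hat{\mathbf y})\le\sum_{\mathbf y\ne\mathbf y^*}P(\mathbf y)\,|\mathbf y|(K-|\mathbf y|)$. For $\mathbf y\ne\mathbf y^*$ we have $C(\mathbf y,\mathbf y^*)\ge\frac12\min(|\mathbf y|,K-|\mathbf y|)$. The sum is therefore at most $2(K-1)C^*$.

For the lower bound, give $\mathbf a=100\cdots0$, $\mathbf b=010\cdots0$ and $\mathbf z=1\cdots10$ masses proportional to $1+\eta$, $1$ and $\eta^2$. For small $\eta$, the subtree $0$ is won by $\mathbf b$, the subtree $11$ is won by $\mathbf z$, and the first pass returns $\mathbf a$. Its cost tends to $K/4$ as $\eta\to0$.

Under $C(P,\cdot)$, the vector $\mathbf a$ also beats every opponent on its path. It beats $\mathbf b$ because it is more probable. It beats $\mathbf z$, whose cost tends to $(K-2)/2>K/4$. Every other opponent adds to $\mathbf a$ labels that are irrelevant under both $\mathbf a$ and $\mathbf b$. Hence every pass returns $\mathbf a$. The cost of $110\cdots0$ tends to $1/2$, so the worst-case ratio is at least $K/2$. ∎
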